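\documentclass{amsart}

\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Win}{\llbracket\varphi\rrbracket}

\begin{document}

\title[A short proof for mode-target games]{Mode-Target Games: \\ A short proof of the quadratic symbolic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Balkan, Vardi and Tabuada: a mode-target game with $n$ states, mutually exclusive modes, and $t_i\ge 1$ targets for mode $i$ is solved by their fixed-point algorithm in $O(\sum_i t_i n^2)$ symbolic steps. As in their analysis, the algorithm reuses inner fixed points. The proof needs only the definition of winning and the monotonicity of fixed points. It also yields a memoryless winning strategy and, when every mode holds in at least one state, the sharper bound $O(n^2\max_i t_i)$ for the same algorithm.
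\end{abstract}

\maketitle

\section{Introduction}
Reactive synthesis turns a specification in Linear Temporal Logic (LTL) into a controller that is guaranteed to meet it. Full LTL is expensive to handle, so applications usually rely on fragments that admit fast symbolic algorithms. The best known is Generalized Reactivity (1), or GR(1) \cite{Kesten,GR1}. Balkan, Vardi and Tabuada \cite{BVT} identified another that is well suited to control problems, the Mode-Target (MT) fragment. It asks that a system which settles in a mode also settle in one of the targets of that mode. Their main result \cite[Theorem~4]{BVT} is that a triply nested fixed-point computation, the \textbf{MT} algorithm, solves the resulting games with $O(\sum_i t_i n^2)$ predecessor computations. Here $n$ counts the states and $t_i$ the targets of mode $i$.

The proof in \cite{BVT} has four stages. The specification is first rewritten as the winning condition of a so-called simple game. Simple games are then decomposed into auxiliary games, whose strategies are combined with a counter. The auxiliary games are solved by a theorem of Kesten, Piterman and Pnueli \cite{Kesten}. Finally, the step count is taken from a theorem of Browne et al.\ \cite{Browne} on fixed points of arbitrary alternation depth. Other routes also pass through a larger class of games. The embedding into GR(1) in \cite[Section~5]{BVT} relies on the GR(1) theorem and gives $O(m n^2\max_i t_i)$ steps for $m$ modes. Hausmann, Lehaut and Piterman \cite{HLP} obtain fixed-point formulas for all Emerson--Lei games through Zielonka trees and parity games. Jutla \cite{Jutla} proves formulas for Rabin and Streett games by induction on the number of pairs, constructing strategies for both players.

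In this paper we argue directly about the sets that the \textbf{MT} algorithm computes. This gives the following:
\begin{itemize}
\item A complete proof of the correctness and the complexity of the algorithm. It rewrites no formulas, introduces no auxiliary games, combines no strategies, and builds no strategy or ranking for the opponent. It invokes neither determinacy nor any result of \cite{BVT,Kesten,Browne}.
\item One invariant that captures the effect of mutually exclusive modes: a state discarded by the outer iteration never reappears in the set computed for any mode (Lemma~\ref{lem:confined}). This is what lets us drop the counter and verify a memoryless strategy directly.
\item A better bound, from the same invariant. If mode $i$ holds in $n_i$ states, the algorithm takes $O(n\sum_i t_i(n_i+1))$ steps. When no mode is empty this is $O(n^2\max_i t_i)$, whatever the number of modes. We are not aware of an earlier statement of this bound.
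\end{itemize}
Two of our tools are standard, and we prove the short instances that we need: ranking states by the stage at which they enter a fixed point \cite{EJ,Kesten,GR1}, and restarting an inner iteration from its previous value \cite{Browne}. Other related arguments are credited where they arise.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:mt} recalls MT games. Section~\ref{sec:solve} characterizes the winning set and counts the steps needed to compute it, and Section~\ref{sec:concl} concludes. Three short appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
The setting is that of \cite{BVT}, with each atomic proposition identified with the set of states in which it holds.

\subsection{Games}
A \emph{game graph} $G$ has a finite set $V$ of $n\ge1$ states, split into $V_0$ and $V_1$, and an edge relation in which every state has a successor. Player $p$ chooses the successor at the states of $V_p$. A \emph{play} is an infinite path. It satisfies $\Diamond\square S$, or \emph{settles in} $S\subseteq V$, if all its states from some time on belong to $S$.

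A \emph{strategy} for player 0 assigns a successor of the last state to each finite path that ends in $V_0$. It is \emph{memoryless} if this choice depends only on the last state. It \emph{wins from} $v$ in the game $(G,\varphi)$ if every play from $v$ that follows it satisfies the formula $\varphi$. The \emph{winning set} $\Win$ consists of the states from which some strategy wins.

For $S\subseteq V$, the set $\Pre(S)$ consists of the states of $V_0$ with some successor in $S$ and the states of $V_1$ with all successors in $S$. A \emph{symbolic step} is one evaluation of $\Pre$.

\subsection{Fixed Points}
Let $F:2^V\to2^V$ be monotone. Iterating $F$ from $\varnothing$ leads to its least fixed point $\mu F$, and iterating from $V$ leads to its greatest fixed point $\nu F$. We also write $\mu X\,F(X)$ and $\nu X\,F(X)$. Induction along the two iterations shows that $\mu F$ and $\nu F$ are monotone in $F$, and that
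\begin{equation}\label{eq:tarski}
F(S)\subseteq S\implies \mu F\subseteq S,
\qquad
S\subseteq F(S)\implies S\subseteq\nu F .
\end{equation}

\section{Mode-Target Games}\label{sec:mt}
\begin{definition}[Mode-Target Game \cite{BVT}]
Let $G$ be a game graph with pairwise disjoint sets $M_1,\dots,M_m\subseteq V$, $m\ge1$, called \emph{modes}, and for each $i$ sets $T_{i,1},\dots,T_{i,t_i}\subseteq V$, $t_i\ge1$, called \emph{targets}. The corresponding \emph{MT game} is $(G,\varphi)$, where
\[
\varphi=\bigwedge_{i=1}^m\Big(\Diamond\square M_i\implies\bigvee_{j=1}^{t_i}\Diamond\square T_{i,j}\Big).
\]
\end{definition}
The modes need not cover $V$, and the targets are arbitrary sets. We put $n_i=|M_i|$. Whether a play satisfies $\varphi$ is unaffected by removing a finite prefix.

\section{Solving Mode-Target Games}\label{sec:solve}
\subsection{Characterization of the Winning Set}
The fixed point that defines the \textbf{MT} algorithm \cite[(15)]{BVT} is
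\begin{equation}\label{eq:mt}
Z^*=\nu Z\ \bigcap_{i=1}^m\ \mu Y\ \bigcup_{j=1}^{t_i}\ \nu X\ F_{i,j}(X,Y,Z),
\end{equation}
where
\[
F_{i,j}(X,Y,Z)=\big(M_i\cap T_{i,j}\cap\Pre(X)\big)\cup\big(\Pre(Z)\setminus M_i\big)\cup\Pre(Y).
\]
We name the two inner fixed points
\[
X_{i,j}(Y,Z)=\nu X\,F_{i,j}(X,Y,Z),\qquad Y_i(Z)=\mu Y\,\bigcup_j X_{i,j}(Y,Z).
\]
The outer iterates $Z_0=V$, $Z_{r+1}=\bigcap_iY_i(Z_r)$ decrease to $Z^*$. The middle iterates $Y_i^k(Z)$ increase to $Y_i(Z)$, and are given by
\[
Y_i^0(Z)=\varnothing,\qquad X_{i,j}^k(Z)=X_{i,j}\big(Y_i^{k-1}(Z),Z\big),\qquad Y_i^k(Z)=\bigcup_jX_{i,j}^k(Z).
\]
All these sets are monotone in their arguments.

We shall repeatedly use one identity. For $Y=Y_i(Z)$ and every $j$,
\begin{equation}\label{eq:collapse}
Y=X_{i,j}(Y,Z)=\big(\Pre(Z)\setminus M_i\big)\cup\Pre(Y).
\end{equation}
Indeed, $X=X_{i,j}(Y,Z)$ is contained in $Y$, so in $X=F_{i,j}(X,Y,Z)$ the first term is absorbed by $\Pre(Y)$. This proves the second equality, and taking the union over $j$ proves the first.

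\begin{lemma}\label{lem:complete}
In an MT game, if $\Win\subseteq Z$, then $\Win\subseteq Y_i(Z)$ for every $i$.
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:complete}.\end{proof}

The idea is to follow a winning strategy while avoiding $Y_i(Z)$, until the set of states that can still be reached in this way is minimal. One play visits all of that set infinitely often, so the set lies in a single target, and the innermost fixed point must contain it. This is the familiar passage to a bottom strongly connected component, carried out on the histories of a strategy. It takes the place of a strategy for player 1, which in \cite[Section~3.3]{Jutla}, for instance, is built from deletion ranks and from identities analogous to \eqref{eq:collapse}.

\begin{lemma}\label{lem:confined}
In an MT game, $Y_i(Z_r)\subseteq Z_r$ for all $i$ and $r$.
\end{lemma}
\begin{proof}Deferred to Appendix~\ref{app:confined}.\end{proof}

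Monotonicity alone places only the intersection of the sets $Y_i(Z_r)$ inside $Z_r$. To place each of them there, we use that a state of one mode lies outside all the others. Explicit algorithms for generalized B\"uchi and GR(1) games enforce a similar property by deleting losing states from the graph \cite{CDHL}. The lemma says that the iteration of \eqref{eq:mt} has it without any modification.

\begin{theorem}\label{thm:correct}
In every MT game $\Win=Z^*$, and player 0 has one memoryless strategy that wins from all states of $Z^*$.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{app:correct}.\end{proof}

Lemma~\ref{lem:complete} gives $\Win\subseteq Z^*$. For the converse, player 0 descends through the sets $X_{i,j}^k(Z^*)$ of the current mode $i$, as proposed in \cite[Appendix~E]{BVT} on the model of \cite{GR1}. Lemma~\ref{lem:confined} ensures that this keeps the play in $Z^*$, so the strategy remains applicable when the mode changes.

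\subsection{Computation of the Winning Set}
The bound in \cite{BVT} refers to evaluating \eqref{eq:mt} with the reuse of stored values introduced in \cite{Browne}, also known as fixed-point recycling \cite{FMR}. Algorithm~\ref{alg:mt} spells this out. It is the plain nested iteration, except that the innermost variables are kept in a table and never reset. We call one pass through the outer loop a \emph{round}.

\begin{algorithm}[ht]
\caption{The \textbf{MT} algorithm. Each entry $X[i,j,k]$ equals $V$ when first used.}
\label{alg:mt}
\begin{algorithmic}[1]
\STATE $Z\gets V$
\REPEAT
  \FOR{$i=1,\dots,m$}
    \STATE $Y[i]\gets\varnothing$; \ $k\gets0$
    \REPEAT
      \STATE $k\gets k+1$
      \FOR{$j=1,\dots,t_i$}
        \STATE \textbf{repeat} $X[i,j,k]\gets F_{i,j}(X[i,j,k],Y[i],Z)$ \textbf{until} no change
      \ENDFOR
      \STATE $Y[i]\gets\bigcup_jX[i,j,k]$
    \UNTIL{$Y[i]$ is unchanged}
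  \ENDFOR
  \STATE $Z\gets\bigcap_iY[i]$
\UNTIL{$Z$ is unchanged}
\STATE \textbf{return} $Z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every MT game, Algorithm~\ref{alg:mt} returns $\Win$ after at most
\[
3(2n+1)\sum_{i=1}^m t_i\,(n_i+2)
\]
evaluations of $\Pre$. This number is $O(\sum_it_in^2)$. If every mode is nonempty, it is $O(n^2\max_it_i)$.
\end{theorem}

\begin{proof}
We show by induction along the run that, in the round with $Z=Z_r$, the innermost loop only removes states from $X[i,j,k]$ and ends with the value $X_{i,j}^k(Z_r)$. That loop iterates $F=F_{i,j}(\,\cdot\,,Y_i^{k-1}(Z_r),Z_r)$. Its initial value $A$ is either $V$ or the greatest fixed point of the corresponding map of an earlier round. The earlier map contains $F$ pointwise, because the $Z_r$ decrease. In both cases $F(A)\subseteq A$ and $\nu F\subseteq A$, so the iteration descends from $A$ to $\nu F$, as claimed. The algorithm therefore returns $Z^*$ after at most $n+1$ rounds, and $Z^*=\Win$ by Theorem~\ref{thm:correct}.

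Over the whole run, an entry receives at most $n$ updates that shrink it, and at most one update per round that leaves it unchanged. Each update evaluates $\Pre$ three times, so an entry costs at most $3(2n+1)$ evaluations.

It remains to count the entries. For $k\ge1$, Lemma~\ref{lem:confined} gives $Y_i^{k-1}(Z_r)\subseteq Z_r$, and hence $Y_i^k(Z_r)\setminus M_i=\Pre(Z_r)\setminus M_i$ by the definition of $F_{i,j}$. After its first step, then, the middle iteration adds only states of $M_i$, and it stops with $k\le n_i+2$. So at most $\sum_it_i(n_i+2)$ entries are used.

The first asymptotic bound follows from $n_i\le n$. For the second, use $n_i+2\le3n_i$ and $\sum_in_i\le n$.
\end{proof}

The strategy of Theorem~\ref{thm:correct} is read off from the sets computed in the last round. The two asymptotic bounds can be far apart. The cleaning robot of \cite[Section~6.2]{BVT} has a mode for each nonempty subset of $q$ rooms, with one target for each room in the subset. There $\sum_it_i=q2^{q-1}$, whereas $\max_it_i=q$.

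\section{Conclusions}\label{sec:concl}
We derived the main theorem of \cite{BVT} from two lemmas about the iterates of \eqref{eq:mt}, a ranking argument, and a count of table updates. The first lemma shows that no winning state is ever discarded, and the second that no discarded state returns. The second lemma also shows that the middle iteration for a mode is limited by the size of that mode. When no mode is empty, this replaces $\sum_it_i$ by $\max_it_i$ in the complexity of the \textbf{MT} algorithm.

\appendix

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}
Let $Y=Y_i(Z)$, and suppose that a strategy $f$ wins from some $v\notin Y$. A \emph{history} is a finite path from $v$ that follows $f$. Every history ends in $\Win\subseteq Z$, since continuing to play $f$ wins from its last state. If all histories that extend a given one by one step end in a set $U$, then the given one ends in $\Pre(U)$. In particular, every history ends in $\Pre(Z)$.

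Let $H$ be the set of histories that never visit $Y$; it contains the one-state history $v$. By \eqref{eq:collapse}, a history in $H$ ends in $M_i$ and outside $\Pre(Y)$. Thus the histories in $H$ stay in $M_i$, and each has a one-step extension in $H$.

For $h\in H$, let $S(h)\neq\varnothing$ be the set of last states of the proper extensions of $h$ in $H$. Choose $h$ so that $S=S(h)$ is minimal under inclusion. Every extension $h'\in H$ of $h$ has $S(h')\subseteq S$, hence $S(h')=S$. We can therefore keep extending $h$ within $H$ to each state of $S$ in turn. The resulting play follows $f$, stays in $M_i$, and visits every state of $S$ infinitely often. It satisfies $\varphi$, so $S\subseteq T_{i,j}$ for some $j$.

If $h'\in H$ extends $h$, every history that extends $h'$ by one step ends in $S$ or in $Y$. Hence
\[
S\subseteq M_i\cap T_{i,j}\cap\Pre(S\cup Y).
\]
Together with \eqref{eq:collapse}, this says that $S\cup Y\subseteq F_{i,j}(S\cup Y,Y,Z)$. By \eqref{eq:tarski} we get $S\subseteq X_{i,j}(Y,Z)=Y$. But $S$ is nonempty and disjoint from $Y$, a contradiction. \qed

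\section{Proof of Lemma~\ref{lem:confined}}\label{app:confined}
The claim is trivial for $r=0$. Assume it for $Z=Z_r$ and put $Z'=Z_{r+1}$, so that $Z'\subseteq Y_\ell(Z)\subseteq Z$ for all $\ell$. By \eqref{eq:tarski}, $Y_i(Z')\subseteq Z'$ follows if each set $X=X_{i,j}(Z',Z')$ lies in $Z'$, that is, in every $Y_\ell(Z)$.

For $\ell=i$, monotonicity and \eqref{eq:collapse} give $X\subseteq X_{i,j}(Y_i(Z),Z)=Y_i(Z)$. In particular $X\subseteq Z$. For $\ell\ne i$, the modes $M_i$ and $M_\ell$ are disjoint, so $X=F_{i,j}(X,Z',Z')$ satisfies
\[
X\subseteq\big(M_i\cap\Pre(X)\big)\cup\Pre(Z')
\subseteq\big(\Pre(Z)\setminus M_\ell\big)\cup\Pre\big(Y_\ell(Z)\big).
\]
The last set is $Y_\ell(Z)$ by \eqref{eq:collapse}. \qed

\section{Proof of Theorem~\ref{thm:correct}}\label{app:correct}
By Lemma~\ref{lem:complete} and induction, $\Win\subseteq Z_r$ for all $r$, so $\Win\subseteq Z^*$.

Since $Z^*=\bigcap_iY_i(Z^*)$ and $Z^*$ is one of the $Z_r$, Lemma~\ref{lem:confined} gives $Y_i(Z^*)=Z^*$ for every $i$. Then $Z^*=\Pre(Z^*)$ by \eqref{eq:collapse}. From now on we omit the argument $Z^*$. The \emph{rank} of a state $v\in Z^*\cap M_i$ is the lexicographically least pair $(k,j)$ with $v\in X_{i,j}^k$. As $v\in M_i$, the fixed-point equation for $X_{i,j}^k$ leaves two possibilities:
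\[
\text{(a)}\quad v\in\Pre\big(Y_i^{k-1}\big),\qquad\text{or else}\qquad
\text{(b)}\quad v\in T_{i,j}\cap\Pre\big(X_{i,j}^k\big).
\]
Player 0 moves into $Y_i^{k-1}$ in case (a) and into $X_{i,j}^k$ in case (b). At a state of $Z^*$ that has no mode, player 0 moves into $Z^*$, and outside $Z^*$ to any fixed successor. The modes are disjoint, so this defines a memoryless strategy. At the states of player 1 in $Z^*$, every move obeys the same rules, by the definition of $\Pre$.

A play from $Z^*$ that follows this strategy stays in $Z^*$, because $Y_i^{k-1}$ and $X_{i,j}^k$ are subsets of $Y_i(Z^*)=Z^*$. Suppose that it settles in $M_i$. From then on the rank decreases at each step of type (a) and does not increase at steps of type (b). So the rank is eventually a constant $(k,j)$, all later steps are of type (b), and the play settles in $T_{i,j}$. Thus the play satisfies $\varphi$, and $Z^*\subseteq\Win$. \qed

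\begin{thebibliography}{9}

\bibitem{BVT}
Balkan, A., Vardi, M., Tabuada, P.: Mode-target games: Reactive synthesis for control applications. arXiv:1504.07702 (2015)

\bibitem{GR1}
Bloem, R., Jobstmann, B., Piterman, N., Pnueli, A., Sa'ar, Y.: Synthesis of Reactive(1) designs. J. Comput. Syst. Sci. 78(3), 911--938 (2012)

\bibitem{Browne}
Browne, A., Clarke, E., Jha, S., Long, D., Marrero, W.: An improved algorithm for the evaluation of fixpoint expressions. Theoretical Computer Science 178(1--2), 237--255 (1997)

\bibitem{CDHL}
Chatterjee, K., Dvo\v{r}\'ak, W., Henzinger, M., Loitzenbauer, V.: Conditionally optimal algorithms for generalized B\"uchi games. arXiv:1607.05850 (2016)

\bibitem{EJ}
Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: Proceedings of the 32nd Annual Symposium on Foundations of Computer Science, pp. 368--377 (1991)

\bibitem{FMR}
Firman, E., Maoz, S., Ringert, J.O.: Performance heuristics for GR(1) synthesis and related algorithms. arXiv:1712.01103 (2017)

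\bibitem{HLP}
Hausmann, D., Lehaut, M., Piterman, N.: Symbolic solution of Emerson-Lei games for reactive synthesis. arXiv:2305.02793 (2023)

\bibitem{Jutla}
Jutla, C.S.: Extremal fixed points for Rabin, Streett, and $\Delta^0_3$ games. arXiv:2612.41637

\bibitem{Kesten}
Kesten, Y., Piterman, N., Pnueli, A.: Bridging the gap between fair simulation and trace inclusion. Information and Computation 200(1), 35--61 (2005)

\end{thebibliography}

\end{document}
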